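\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Single-Loop Algorithm for Differentially Private Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of [Ene-Nguyen-Nguyen-Vladu, RANDOM '25] that a homogeneous LP $Ax\ge0$ with margin $\rho_0$ can be solved efficiently under $(\epsilon,\delta)$-differential privacy, with probability $1-\beta$, at the price of $O(\frac{d^2}{\epsilon}\sqrt{\log\frac1{\rho_0}}\log^2\frac d{\beta\delta})$ violated constraints. Our algorithm is one loop, in which every iteration takes a small noisy perceptron step and a small noisy rescaling step. It has no phases, restarts or tests, and its analysis rests on one potential inequality that holds in expectation. The proof gives $d^{3/2}$ in place of $d^2$, matching the best known exponent. We also give a short proof of the theorem of Ene et al.\ for general LPs, with $d^{5/2}$ in place of $d^4$, by calling the algorithm once and rounding its output without looking at the data.
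\end{abstract}

\section{Introduction}

In many linear programs, each constraint is contributed by one person. When we fit a linear classifier, for example, every labeled record becomes one inequality. A differentially private solver must hide the presence of any single constraint, so it cannot promise to satisfy all of them. The question is how many constraints an efficient private solver has to give up, as a function of the number of variables $d$.

This question goes back to \cite{HRRU14}. The first efficient solvers that satisfy all but $\mathrm{poly}(d)$ constraints exactly appear in \cite{KMM25}. Ene, Nguyen, Nguyen and Vladu \cite{ENNV25} lowered the number of violated constraints to
\begin{equation}\label{eq:old}
O\left(\frac{d^2}{\epsilon}\sqrt{\log\frac1{\rho_0}}\,\log^2\frac d{\beta\delta}\right)
\end{equation}
for homogeneous LPs with margin $\rho_0$, where $\beta$ is the failure probability. From this they deduced the bound $O(\frac{d^4}{\epsilon}\sqrt{\log dU}\log^{2.5}\frac d{\beta\delta})$ for general LPs with integer entries bounded by $U$. Recently, Chu and Zhang \cite{CZ26} and Ene et al.\ \cite{ENNV26} independently replaced $d^2$ by $d^{3/2}$ in \eqref{eq:old}, up to logarithmic factors. The latter work also obtains $\tilde O(d^2/\epsilon)$ for general LPs.

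All of these algorithms alternate between two procedures. They run a noisy perceptron for a while, and if it fails, they make a randomized search for a direction in which to rescale, and then start the perceptron again. Each procedure needs its own analysis under noise. We show that the two can be merged into one update, and that doing so removes most of the proof.

\subsection{Our contribution}

We state the results for $\epsilon\in(0,1]$ and $\delta,\beta,\rho_0\in(0,\frac12]$. The margin is defined in Section \ref{sec:prelim}. Our main contribution is a simple proof of the following theorem.

\begin{thm}\label{thm:main}
There is an efficient $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. If $Ax\ge0$ has margin at least $\rho_0$, then with probability at least $1-\beta$ the algorithm returns $x\ne0$ such that $\ip{a_i}{x}>0$ for all but
\[
O\left(\frac{d^{3/2}}{\epsilon}\sqrt{\log\frac1{\rho_0}}\,\log\frac1{\beta\delta}\right)
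\]
of the rows $a_i$.
\end{thm}

This implies \eqref{eq:old}, which is Theorem 1.1 of \cite{ENNV25}, and has the same power of $d$ as \cite{CZ26,ENNV26}. Besides standard privacy mechanisms, the only result that the proof imports is the textbook bound on the norm of a Gaussian matrix.

General LPs follow by a short reduction.

\begin{thm}\label{thm:general}
There is an efficient $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. If $Ax\le b$, $x\ge0$ is feasible and has integer entries of absolute value at most $U$, then with probability at least $1-\beta$ the algorithm returns $x\ge0$ that satisfies all but $O(\frac{d^2}{\epsilon}\sqrt{d+\log U}\,\log\frac1{\beta\delta})$ constraints.
\end{thm}

This implies Theorem 1.2 of \cite{ENNV25}. When $U$ is small, it is weaker than the bound of \cite{ENNV26} by a factor of about $\sqrt d$. In exchange, it needs no private identification of tight constraints, a step that \cite{KMM25,ENNV25,ENNV26} all rely on.

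\subsection{Our techniques}

We maintain a change of coordinates $F$ and a point $y$ in the new coordinates. Write the constraints violated by $y$ as unit vectors $v_i$ in these coordinates. Let $u$ be the average of the $v_i$, and let $M$ be the average of the matrices $v_iv_i^\top$. With a step size $\eta=\Theta(1/d)$, we move $y$ by $3\eta u$ and multiply $F$ by $\exp(\eta M)$. Since $\tr M=1$, this multiplies $(\det F)^{1/d}$ by $e^{\eta/d}$.

Feasible points grow more slowly. If $w$ is feasible in the new coordinates, then $\ip{v_i}{w}\ge0$ for all $i$, and the triangle inequality gives
\[
\norm{Mw}\le\ip uw .
\]
The left side measures how far the rescaling moves $w$. The right side measures the progress of the perceptron toward $w$. Thus the perceptron step pays for the rescaling step within the same iteration. We express this with the potential $\norm w\,(1+\norm{y-w/\norm w}^2)$, which grows by a factor of only $1+O(\eta^2)$. For $\eta$ a small multiple of $1/d$, this is less than $e^{\eta/d}$. The feasible cone contains a ball of radius $\rho_0$, so $(\det F)^{1/d}$ can outgrow all feasible points only for $O(d^2\log\frac1{\rho_0})$ iterations.

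For privacy, we add Gaussian noise of variance $1/d$ to every entry of $u$ and $M$. The noise has mean zero, so it contributes only to the $O(\eta^2)$ term in the expected potential. Its total effect on $\log\det F$ is a single Gaussian variable. In particular, we never need the noise in an individual iteration to be small.

For a general LP, we solve a slightly relaxed system and round the result by simultaneous Diophantine approximation. The rounded point exactly satisfies \emph{every} inequality with small integer coefficients that the original point nearly satisfies. The rounding therefore does not need to know the constraints, and it costs no privacy.

\subsection{Related work}

\textbf{Rescaling algorithms}. The rescaled perceptron is due to \cite{DV08}, and \cite{PS16} gave a deterministic version. Rescaling by a matrix $\sum_i\lambda_iv_iv_i^\top$ comes from Hoberg and Rothvoss \cite{HR17} and Dadush, V\'egh and Zambelli \cite{DVZ20}. We take from them the two facts that make it work: its trace forces the determinant to grow, and its effect on feasible points is controlled by $\sum_i\lambda_iv_i$. Their algorithms rescale only after an inner procedure has made the latter vector short, whereas our potential lets us rescale without waiting. Changing the metric at every step is familiar from the ellipsoid method and the second-order perceptron \cite{CCG05}. Our estimate for the update of $y$ is the usual one for projected gradient descent \cite{Zin03}.

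\textbf{Private solvers}. The closest works are \cite{ENNV25,CZ26,ENNV26}. Like \cite{KMM25}, they step along a noisy average of violated constraints, and so do we. The algorithm of \cite{ENNV25} follows each run of $\Theta(d^2)$ steps by a rank-one rescaling. Those of \cite{CZ26,ENNV26} use runs of $\Theta(d)$ steps and a rank-two rescaling. All three find the rescaling direction by splitting the rows with a random hyperplane. They must then show that this direction is long with constant probability, that the noisy perceptron sum is short, and that the direction remains useful once noise is added. None of these steps occurs in our proof. Like \cite{ENNV26}, we compare a determinant with the lengths of a few fixed feasible points. Two small devices that we use appear in \cite{CZ26}: bounding the denominator of the average from below, and enforcing a public constraint by repeating it.

\textbf{Diophantine rounding}. Lattice reduction \cite{LLL82} was used to turn approximate linear inequalities into exact ones by Gr\"otschel, Lov\'asz and Schrijver \cite{GLS88} and by Frank and Tardos \cite{FT87}. Lemma \ref{lem:round} is their argument. Our observation is that it can replace the private treatment of tight constraints.

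\section{Preliminaries}\label{sec:prelim}

\textbf{Notation}. We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\overline a=a/\norm a$ for $a\neq0$. The standard basis is $e_1,\dots,e_d$, and logarithms are natural. The map $\Pi(y)=y/\max\{1,\norm y\}$ is the projection onto the unit ball. It does not increase the distance to any point of the ball. The matrix exponential satisfies $\det\exp(X)=e^{\tr X}$ for every square matrix $X$, symmetric or not.

\textbf{Linear programs}. The rows of $A\in\R^{n\times d}$ are $a_1,\dots,a_n$. In a homogeneous LP $Ax\ge0$, $x\ne0$, we take the rows to be nonzero, and the margin is $\max_{\norm z\le1}\min_i\ip{\overline a_i}{z}$. As in \cite{KMM25,CZ26}, running time is measured with exact real arithmetic and exact sampling.

\textbf{Differential privacy}. Two LPs are neighbors if one is obtained from the other by adding a constraint. The parameters $d,\rho_0,U$ are public. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(L)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(L')\in\mathcal O]+\delta$ for all neighbors $L,L'$ and all events $\mathcal O$. Privacy is preserved by post-processing, and the parameters add up under adaptive composition. The sensitivity of a function $f$ is the supremum of $\norm{f(L)-f(L')}$ over neighbors. We use two standard mechanisms.

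\begin{thm}[Composed Gaussian mechanism \cite{BS16}]\label{thm:gauss}
Suppose that $T$ vector-valued functions of sensitivity at most $\Delta$ are released with independent $N(0,\sigma^2)$ noise in each coordinate, where each function may depend on the earlier releases. Let $\kappa=T\Delta^2/(2\sigma^2)$. Then the sequence of releases is $(\kappa+2\sqrt{\kappa\log(1/\delta)},\delta)$-DP.
\end{thm}

\begin{thm}[Exponential mechanism \cite{MT07}]\label{thm:exp}
Let $m^{(1)},\dots,m^{(T)}$ be real-valued functions of sensitivity at most $1$. Choosing $t$ with probability proportional to $\exp(-\epsilon m^{(t)}/4)$ is $(\epsilon/2,0)$-DP.
\end{thm}

\textbf{Gaussian matrices}. We need the following bound.

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:norm}
If $Z\in\R^{d\times d}$ has independent $N(0,1/d)$ entries, then $\Pr[\norm Z>2+s]\le e^{-ds^2/2}$ for all $s\ge0$.
\end{fact}

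Integrating the tail gives
\begin{equation}\label{eq:moment}
\E\, e^{\norm Z}\le e^2\Big(1+\int_0^\infty e^{s-s^2/2}\,ds\Big)\le e^2\big(1+\sqrt{2\pi e}\big)<40 .
\end{equation}

\section{Single-Loop Private Perceptron for Positive Margin LPs}\label{sec:main}

\subsection{Algorithm}

Algorithm \ref{alg:main} runs for a fixed number of iterations and then uses the exponential mechanism to pick one of its iterates. A point $x$ has coordinates $Fx$ in the rescaled space, so the row $a_i$ becomes $F^{-\top}a_i$ there. The matrix $F$ is a product of matrix exponentials and hence is always invertible. We have not tried to optimize the constants.

\begin{algorithm}[H]
\caption{Single-Loop Private Perceptron}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $A\in\R^{n\times d}$ and parameters $\rho_0,\epsilon,\delta,\beta$
\STATE Let $\eta=\frac1{2400d}$, \ $T=\big\lceil\frac{4d}{\eta}\log\frac{30}{\rho_0\beta}\big\rceil$, \ $\nu=\frac{12}\epsilon\sqrt{dT\,(\epsilon+\log\frac1\delta)}$
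\STATE Let $y=e_1$ and $F=I$
\STATE for $t=1,\dots,T$:
\STATE \qquad $x^{(t)}=F^{-1}y$, \ $S=\{i:\ip{a_i}{x^{(t)}}\le0\}$, \ $m^{(t)}=|S|$
\STATE \qquad $(u,M)=\frac1{\max\{m^{(t)},\nu\}}\sum_{i\in S}(v_i,\;v_iv_i^\top)$, where $v_i=F^{-\top}a_i/\norm{F^{-\top}a_i}$
\STATE \qquad Draw $g\in\R^d$ and $Z\in\R^{d\times d}$ with independent $N(0,1/d)$ entries
\STATE \qquad $y\gets\Pi\big(y+3\eta(u+g)\big)$ \ and \ $F\gets\exp\big(\eta(M+Z)\big)F$
\STATE return $x^{(t)}$, where $t$ is drawn with probability proportional to $\exp(-\epsilon m^{(t)}/4)$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy analysis}

\begin{prop}\label{prop:privacy}
Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{prop}

\begin{proof}
Regard each iteration as releasing $(u+g,M+Z)\in\R^{d+d^2}$. The earlier releases determine $y$, $F$ and $x^{(t)}$. With these fixed, a new row either leaves $(u,M)$ unchanged or adds one term to the sum that defines it. Every term has Euclidean norm $\sqrt2$. If there were $m$ terms, the denominator changes from $D=\max\{m,\nu\}$ to some $D'\in[D,D+1]$. So $(u,M)$ moves by at most
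\[
\frac{\sqrt2}{D'}+\sqrt2\,m\Big(\frac1D-\frac1{D'}\Big)\le\frac{2\sqrt2}{D'}\le\frac{2\sqrt2}\nu .
\]
Theorem \ref{thm:gauss} applies with $\kappa=4dT/\nu^2=\epsilon^2/\big(36(\epsilon+\log\frac1\delta)\big)$. Since $\kappa+2\sqrt{\kappa\log(1/\delta)}\le\frac\epsilon{36}+\frac\epsilon3$, the loop is $(\epsilon/2,\delta)$-DP. Given the releases, each $m^{(t)}$ has sensitivity at most $1$, so the final choice is $(\epsilon/2,0)$-DP by Theorem \ref{thm:exp}.
\end{proof}

\subsection{Utility analysis}

\begin{prop}\label{prop:utility}
If the margin is at least $\rho_0$, then with probability at least $1-\beta$ the output $x$ of Algorithm \ref{alg:main} has $\ip{a_i}x\le0$ for at most $k:=\nu+\frac4\epsilon\log\frac{3T}\beta$ rows.
\end{prop}

The proposition follows from one lemma, which says that feasible points are stretched slowly.

\begin{lem}\label{lem:stretch}
Fix $z\ne0$ with $Az\ge0$. The final matrix $F$ satisfies $\E\norm{Fz}\le5\norm z\,e^{600\eta^2T}$.
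\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:utility}]
Let $z$ be a unit vector with $\ip{\overline a_i}z\ge\rho_0$ for all $i$. The points $z\pm\rho_0e_j$ are feasible, have norm at most $2$, and differ by $2\rho_0e_j$. Hence Lemma \ref{lem:stretch} gives $\E\norm{Fe_j}\le\frac{10}{\rho_0}e^{600\eta^2T}$ for the final $F$. By the Hadamard and AM--GM inequalities, and since $600\eta=\frac1{4d}$,
\begin{equation}\label{eq:upper}
\E\,|\det F|^{1/d}\le\frac1d\sum_{j=1}^d\E\norm{Fe_j}\le\frac{10}{\rho_0}\,e^{\eta T/(4d)} .
\end{equation}

Let $G$ be the sum of the traces of the $T$ noise matrices. Then $G\sim N(0,T)$, so $\Pr[G<-T/2]\le e^{-T/8}\le\beta/3$. Consider the event that $G\ge-T/2$ and $m^{(t)}\ge\nu$ for all $t$. On this event $\tr M=1$ in every iteration, so
\begin{equation}\label{eq:lower}
|\det F|^{1/d}=e^{\eta(T+G)/d}\ge e^{\eta T/(2d)} .
\end{equation}
By \eqref{eq:upper} and Markov's inequality, the event has probability at most $\frac{10}{\rho_0}e^{-\eta T/(4d)}\le\beta/3$.

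So with probability at least $1-2\beta/3$, some iterate has $m^{(t)}<\nu$. In that case each of the at most $T$ iterates with $m^{(t)}>k$ is returned with probability at most $e^{-\epsilon(k-\nu)/4}=\beta/(3T)$.
\end{proof}

It remains to prove the lemma.

\begin{proof}[Proof of Lemma \ref{lem:stretch}]
For $\norm y\le1$ and $w\in\R^d$, define
\[
\Phi(y,w)=(2+\norm y^2)\norm w-2\ip yw .
\]
This function is $5$-Lipschitz in $w$. For $w\ne0$ it equals $\norm w\,(1+\norm{y-\overline w}^2)$, so $\norm w\le\Phi(y,w)\le5\norm w$.

Condition on the state $(y,F)$ at the start of an iteration, and let $w=Fz$. Let $y'$ and $w'=\exp(\eta(M+Z))w$ be the values of $y$ and $Fz$ after the iteration. It suffices to show that
\begin{equation}\label{eq:potential}
\E\,\Phi(y',w')\le(1+600\eta^2)\,\Phi(y,w),
\end{equation}
because the potential starts at $\Phi(e_1,z)\le5\norm z$ and is always at least $\norm{Fz}$.

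For $i\in S$, the numbers $\ip{v_i}y$ and $\ip{v_i}w$ are positive multiples of $\ip{a_i}{x^{(t)}}\le0$ and $\ip{a_i}z\ge0$, respectively. In particular $\norm{v_iv_i^\top w}=\ip{v_i}w$. Summing over $S$ and using the triangle inequality, we get
\[
\ip uy\le0,\qquad\norm{Mw}\le\ip uw,\qquad\norm u\le1,\qquad\norm M\le1 .
\]
We pass from $(y,w)$ to $(y',w')$ in three moves.

\emph{The perceptron step.} The point $\overline w$ lies in the unit ball, $\E g=0$ and $\E\norm g^2=1$. Therefore
\[
\E\norm{y'-\overline w}^2\le\E\norm{y-\overline w+3\eta(u+g)}^2\le\norm{y-\overline w}^2-6\eta\ip u{\overline w}+18\eta^2 .
\]
Adding $1$ and multiplying by $\norm w$ gives
\begin{equation}\label{eq:one}
\E\,\Phi(y',w)\le\Phi(y,w)-6\eta\ip uw+18\eta^2\norm w .
\end{equation}

\emph{The noise in the rescaling.} Let $\tilde w=w+\eta Zw$, which is independent of $y'$. We have $\E\tilde w=w$ and $\E\norm{\tilde w}^2=(1+\eta^2)\norm w^2$, so $\E\norm{\tilde w}\le(1+\eta^2)\norm w$. By the definition of $\Phi$,
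\begin{equation}\label{eq:two}
\E\,\Phi(y',\tilde w)\le\E\,\Phi(y',w)+3\eta^2\norm w .
\end{equation}

\emph{The rest of the rescaling.} Since $\eta\le1$, bounding the power series term by term gives
\begin{equation}\label{eq:taylor}
\norm{\exp(\eta X)-I-\eta X}\le\eta^2e^{\norm X}
\end{equation}
for every matrix $X$. With $X=M+Z$, this yields $\norm{w'-\tilde w}\le\eta\norm{Mw}+\eta^2e^{1+\norm Z}\norm w$. By the Lipschitz property and \eqref{eq:moment},
\begin{equation}\label{eq:three}
\E\,\Phi(y',w')\le\E\,\Phi(y',\tilde w)+5\eta\norm{Mw}+550\eta^2\norm w .
\end{equation}

Add \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}. The terms of order $\eta$ sum to $5\eta\norm{Mw}-6\eta\ip uw\le0$. Those of order $\eta^2$ sum to $571\eta^2\norm w\le600\eta^2\Phi(y,w)$. This proves \eqref{eq:potential}.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
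Apply Propositions \ref{prop:privacy} and \ref{prop:utility}. Since $T=O(d^2\log\frac1{\rho_0\beta})$ and $\log T\le\sqrt T$,
\begin{equation}\label{eq:final}
k=O\left(\frac{d^{3/2}}\epsilon\sqrt{\Big(\epsilon+\log\frac1\delta\Big)\log\frac1{\rho_0\beta}}+\frac1\epsilon\log\frac1\beta\right).
\end{equation}
As $\epsilon\le1$ and $\log\frac1{\rho_0\beta}=O(\log\frac1{\rho_0}\log\frac1\beta)$, this is within the stated bound. The output is nonzero almost surely, because $y$ starts at $e_1$ and every update adds Gaussian noise. Each iteration takes $O(nd^2+d^3)$ operations and one matrix exponential.
\end{proof}

The customary assumption $\epsilon\le1$ was used only to simplify \eqref{eq:final}. That bound holds for every $\epsilon>0$, and it is within \eqref{eq:old} for all $\epsilon\le d\log\frac d{\beta\delta}$.

\textbf{Computing the exponential}. One may replace $\exp$ in the update of $F$ by its Taylor polynomial $P$ of a suitable degree $O(\log\frac T\beta)$. The matrix $P(\eta X)$, where $X=M+Z$, is almost surely invertible and still satisfies \eqref{eq:taylor}. So Proposition \ref{prop:privacy} and Lemma \ref{lem:stretch} are unchanged. By Fact \ref{fact:norm}, with probability at least $1-\beta$ every iteration has $\norm X\le3+\sqrt{2\log(T/\beta)}$, and then $\norm{P(\eta X)\exp(-\eta X)-I}\le\frac1{2T}$. In this case the lower bound \eqref{eq:lower} is multiplied by $(1-\frac1{2T})^T\ge\frac12$. The total failure probability is below $3\beta$, so it is enough to run the algorithm with $\beta/3$.

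\section{When the LP Has No Margin}\label{sec:general}

We now consider $Ax\le b$, $x\ge0$ with integer entries bounded in absolute value by a public integer $U\ge1$. As in \cite{KMM25,ENNV25}, we create a margin by relaxing every constraint by a small amount $\gamma$. We take $\gamma$ small enough that rounding can undo the relaxation. Set
\[
\theta=\frac1{4dU},\qquad Q=2^{d^2}\theta^{-d},\qquad\gamma=\frac1{2Q},\qquad R=(dU)^d .
\]

\subsection{Rounding without the constraints}

We use the following classical algorithm.

\begin{thm}[{\cite[Proposition 1.39]{LLL82}}]\label{thm:lll}
Given $\alpha\in\mathbb Q^d$ and a rational $\theta\in(0,1)$, one can find in polynomial time $p\in\Z^d$ and $q\in\Z$ such that $\norm{p-q\alpha}_\infty\le\theta$ and $1\le q\le2^{d(d+1)/4}\theta^{-d}$.
\end{thm}

\begin{lem}\label{lem:round}
Given $x\in[-1,R+1]^d$, one can compute in time $\mathrm{poly}(d,\log U)$ a point $x'$ with the following property. For all $a\in\Z^d$ with $\norm a_\infty\le U$ and all $c\in\Z$, if $\ip ax<c+\gamma$ then $\ip a{x'}\le c$.
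\end{lem}

\begin{proof}
Find a rational $\alpha$ with $\norm{\alpha-x}_\infty\le\theta/Q$ by binary search, apply Theorem \ref{thm:lll}, and let $x'=p/q$. Then $q\le Q$ and $\norm{p-qx}_\infty\le2\theta$. If $\ip ax<c+\gamma$, then
\[
\ip ap-qc=\ip a{p-qx}+q\big(\ip ax-c\big)<2\theta dU+Q\gamma=1 .
\]
The left side is an integer, so it is at most $0$.
\end{proof}

\subsection{Algorithm}

Algorithm \ref{alg:general} calls Algorithm \ref{alg:main} once, in dimension $d+1$. It repeats the public constraints so often that a successful call cannot violate any of them.

\begin{algorithm}[H]
\caption{Private solver for general LPs}\label{alg:general}
\begin{algorithmic}[1]
\STATE Input: $A,b$ and parameters $U,\epsilon,\delta,\beta$
\STATE Let $\rho_0=\gamma/(4dR^2)$, and let $k$ be the bound of Proposition \ref{prop:utility} in dimension $d+1$
\STATE Append to $Ax\le b$ the public constraints $-x_j\le0$ and $x_j\le R$ for all $j$, each $\lfloor k\rfloor+1$ times
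\STATE Replace each constraint $\ip ax\le c$ by the row $(-a,\;c+\gamma)\in\R^{d+1}$
\STATE Run Algorithm \ref{alg:main} on these rows, obtaining $(\hat x,s)\in\R^d\times\R$
\STATE if $(\hat x,s)$ has nonpositive inner product with a public row, return $0$
\STATE return the point that Lemma \ref{lem:round} computes from $\hat x/s$
\end{algorithmic}
\end{algorithm}

If the last line is reached, the public rows give $-\gamma s<\hat x_j<(R+\gamma)s$ for all $j$. Hence $s>0$ and $\hat x/s\in[-1,R+1]^d$, as Lemma \ref{lem:round} requires.

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Each private constraint becomes one row, which is nonzero since $c+\gamma$ is not an integer. Everything after the call to Algorithm \ref{alg:main} is post-processing. So the algorithm is $(\epsilon,\delta)$-DP by Proposition \ref{prop:privacy}.

Suppose that the LP is feasible. Then it has a vertex $x^*$, and Cramer's rule gives $0\le x^*_j\le d!\,U^d\le R$. The vector $(x^*,1)$ has inner product at least $\gamma$ with every row. Its entries are bounded by $R$ and those of the rows by $2R$, so the margin is at least $\gamma/(2(d+1)R^2)\ge\rho_0$.

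By Proposition \ref{prop:utility}, with probability at least $1-\beta$ all but at most $k$ rows have positive inner product with $(\hat x,s)$. These include every public row, since each occurs more than $k$ times. Thus $x=\hat x/s$ satisfies $-x_j<\gamma$ for all $j$, and $\ip{a_i}x<b_i+\gamma$ for all but at most $k$ indices $i$. By Lemma \ref{lem:round}, the output is nonnegative and exactly satisfies all but at most $k$ constraints.

Finally, $\log\frac1{\rho_0}=O(d^2+d\log U)$. So the algorithm runs in polynomial time, and \eqref{eq:final} gives $k=O(\frac{d^2}\epsilon\sqrt{d+\log U}\,\log\frac1{\beta\delta})$.
\end{proof}

\end{document}
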